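# Tracking Optimal Subsets in Online Submodular Minimization Costs Asymptotically Two per Move

Claude

*Autonomous unpublished manuscript*

## Abstract

For online minimization of $[0,1]$-valued submodular functions on $n$ elements, Matsuoka, Ito and Ohsaka proved a tracking regret bound of $\tilde O(\sqrt{T(n+P)})$, where $T$ is the horizon and $P$ is the path-length of the comparator. We determine how far this can be improved for *optimal* comparators, which minimize the loss in every round. A randomized polynomial-time algorithm has expected regret at most $2P+n+1$ against them, for every $T$. The coefficient 2 is optimal as $n\to\infty$, even with unlimited computation: for fixed $n$, the best coefficient lies between $2-\frac{3}{n+2}$ and $2-\frac{2}{n+2}$. For modular losses it is 1. If the comparator starts from a known set that leaves room for $a$ insertions and $b$ deletions, the minimax regret under these budgets is $(1-o(1))(\sqrt a+\sqrt b)^2$. The lower bounds come from loss sequences that simulate the totally asymmetric simple exclusion process.

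## 1 INTRODUCTION

In online submodular minimization, a player repeatedly picks a set $X_t\subseteq[n]$ and then learns a submodular loss $f_t$. Matsuoka et al. (2021) compare the player with a moving sequence $\{X_t^*\}$. Its path-length $P$ counts *moves*, that is, insertions and deletions of single elements. They obtain regret $\tilde O(\sqrt{T(n+P)})$ and show that this is nearly optimal over all comparators.

The motivation for this benchmark is that optimal subsets change over time. Their lower bound, however, does not require $X_t^*$ to minimize $f_t$. We ask what is achievable when it does.

If every loss has a unique minimizer, replaying the previous minimizer gives regret at most $P+1$. The difficulty arises when there are many minimizers, since the slowly moving selection among them becomes clear only in hindsight.

**Example 1: Sparse Feedback on Discounts.** Let $X$ be the set of discounted products. Suppose that today's customer causes a loss exactly when product $i$ is discounted and product $j$ is not. This loss is submodular, and three quarters of all sets minimize it. A good discount plan must be inferred from many such rounds while the plan itself changes.

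**Example 2: Oscillation of Gradient Descent.** Let $n=2$ and $f_t(X)=\mathbf 1[|X|=1]$ for all $t$, so that $\emptyset$ is always optimal. In Algorithm 1 of Matsuoka et al., the copy of gradient descent with step size $\eta$ alternates between $(0,\min\{\eta,1\})$ and $(\min\{\eta,1\},0)$ after the first round. All copies move in phase, and all step sizes are at least $1/(4\sqrt T)$. The regret is therefore $\Omega(\sqrt T)$ although $P=0$.

**Table 1:** Minimax regret against optimal comparators, with no limit on the horizon. The $o(1)$ terms vanish as the budget grows. The last two rows require a starting set with room for the moves (Theorem 3).

| Setting | Lower bound | Upper bound |
|---|---|---|
| Modular, known start | $(1-o(1))P$ | $P$ |
| Submodular, fixed $n$ | $(2-\frac3{n+2}-o(1))P$ | $(2-\frac2{n+2})(P+n)$ |
| Submodular, known start | $2P-O(P^{1/3})$ | $2P$ |
| Submodular, known start, $a$ insertions and $b$ deletions | $(1-o(1))(\sqrt a+\sqrt b)^2$ | $(\sqrt a+\sqrt b)^2$ |

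### 1.1 Our Contributions

- **A horizon-free bound.** We give a polynomial-time algorithm with expected regret at most $2P+4B+n+1$ against any comparator that is suboptimal in $B$ rounds (Theorem 1).
- **Matching lower bounds for $B=0$.** The coefficient 2 cannot be lowered uniformly in $n$ (Theorem 2). With a known start and enough elements, we also determine the joint price of insertions and deletions (Theorem 3). Neither bound uses a complexity assumption.
- **Two separations.** Modular losses cost only 1 per move, even for a deterministic player. Submodular losses cost a deterministic player at least $(n+1)/2$ per move (Section 5.3).

### 1.2 Related Work

Hazan and Kale (2012) obtained static regret $O(\sqrt{nT})$ through the Lovász extension, and Matsuoka et al. (2021) extended this approach to tracking. Lesage-Landry and Pallage (2023) compare with per-round optima. They study rules based on the previous round's problem, and a subgradient method whose bound grows with $\sqrt T$. Farzin et al. (2026) treat this benchmark under bandit feedback. Sakaue and Yoshida (2026) give efficient static small-loss bounds for randomly ordered losses.

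Exponential weights over comparator sequences, in the spirit of Herbster and Warmuth (1998), gives regret $O(n+P\log(nT))$ against optimal comparators in exponential time. We know of no earlier $O(n+P)$ bound that allows ties among minimizers.

Our proofs borrow from several areas. Work functions come from competitive analysis (Borodin et al., 1992). Playing an averaged gradient of a work function is the idea behind the functional Steiner point of Sellke (2020); see also Argue et al. (2020). We use a discrete version and analyze the player's loss instead of its movement. Bounding expected mistakes from below by the survival time of a random sequence appears in Filmus et al. (2023). The results on the exclusion process in Section 3.2 are classical.

## 2 PROBLEM SETTINGS

Submodular functions $f_1,\dots,f_T\colon2^{[n]}\to[0,1]$ are fixed in advance. In round $t$, the player chooses $X_t$, possibly at random, and then receives an evaluation oracle for $f_t$. The tracking regret is

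$$R_T=\sum_{t=1}^T\bigl(f_t(X_t)-f_t(X_t^*)\bigr).$$

Let $B$ be the number of rounds with $f_t(X_t^*)>\min f_t$. The comparator is *optimal* if $B=0$.

**Unknown Start.** This is the setting of Matsuoka et al., with $P=\sum_{t=2}^T|X_t^*\triangle X_{t-1}^*|$.

**Known Start.** A set $X_0^*=X_0$ is announced, and the sum defining $P$ begins at $t=1$. We write $P=P^++P^-$, where $P^+$ counts insertions and $P^-$ counts deletions.

**Minimax Values.** For an unknown start, define

$$V_n(P)=\sup_T\ \inf_{\text{player}}\ \sup\ \mathbb E[R_T].$$

The inner supremum is over loss sequences and optimal comparators of path-length at most $P$. The player knows $T$ and $P$ and has unlimited computation. Define $V_n(P\mid X_0)$ likewise for a known start, and $V_n(a,b\mid X_0)$ for the budgets $P^+\le a$ and $P^-\le b$. A player can ignore $X_0$, so

$$V_n(P\mid X_0)\le V_n(P).\tag{1}$$

We abbreviate $S\cup\{i\}$ to $S+i$ and $S\setminus\{i\}$ to $S-i$.

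## 3 PRELIMINARIES

### 3.1 Lovász Extension and Arcs

For $x\in[0,1]^n$, let $H_\theta(x)=\{i:x_i\ge\theta\}$ and $\tilde f(x)=\int_0^1f(H_\theta(x))\,d\theta$. This function agrees with $f$ on indicator vectors $\chi(X)$, and it is convex when $f$ is submodular (Lovász, 1983). The minimizers of a submodular function are closed under union and intersection.

Introduce symbols $\top$ and $\bot$, with the convention $x_\top=1$ and $x_\bot=0$. An *arc* is a pair $(i,j)\ne(\top,\bot)$ with $i\in[n]+\top$, $j\in[n]+\bot$ and $i\ne j$. A set $X\subseteq[n]$ *violates* it if $i\in X+\top$ and $j\notin X$, and *satisfies* it otherwise.

The indicator of violating an arc is submodular, and any violation can be repaired by one move. An arc is *valid* for $f$ if every minimizer of $f$ satisfies it.

### 3.2 The Exclusion Process

The *open totally asymmetric simple exclusion process* has sites $1,\dots,m$, each holding at most one particle. Each step draws $r$ uniformly from $\{0,\dots,m\}$ and acts as follows:

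- If $r=0$ and site 1 is empty, a particle enters there.
- If $0<r<m$, a particle at $r$ moves to $r+1$, provided that site is empty.
- If $r=m$, any particle at $m$ leaves.

This Markov chain is irreducible.

**Fact 1** (Derrida et al., 1992). *The stationary probability that site $m$ is occupied is $\frac{m+2}{4m+2}$.*

In the *corner growth process*, all cells $(u,v)\in\mathbb Z_{\ge0}^2$ start empty. A cell becomes ready once those of $(u-1,v)$ and $(u,v-1)$ that exist are filled. Ready cells are filled independently at rate 1. Let $G(a,b)$ be the time at which $(a,b)$ is filled.

**Fact 2.** *For $\alpha,\beta\ge0$, we have $\mathbb E\,G(\lfloor\alpha N\rfloor,\lfloor\beta N\rfloor)/N\to(\sqrt\alpha+\sqrt\beta)^2$. Moreover, $\mathbb E\,G(N,N)\ge4N-O(N^{1/3})$.*

The limit is due to Rost (1981). For the second statement, Johansson (2000) identifies the law of $G$ with that of the largest eigenvalue of a complex Wishart matrix, and Ledoux and Rider (2010) bound its lower tail.

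## 4 PROPOSED ALGORITHM

The algorithm is parametrized by an accuracy $\varepsilon\in(0,1]$ and a random set $S\subseteq\{0,1,\dots,n\}$, where $0$ is a dummy element. The law of $S$ must be invariant under all permutations of these $n+1$ elements, and

$$q:=\Pr[0\in S,\ 1\notin S]$$

must be positive.

**Theorem 1.** *For suitable laws of $S$, Algorithm 1 has the following guarantees against every comparator.*

1. *With an unknown start, $\mathbb E[R_T]\le2P+4B+n+\varepsilon$.*
2. *With an unknown start, $\mathbb E[R_T]\le(2-\frac2{n+2})(P+2B+n)+\varepsilon$.*
3. *With a known start and a chosen rational $\rho\in(0,1)$,*
$$\mathbb E[R_T]\le\frac{P^++B}{\rho}+\frac{P^-+B}{1-\rho}+\varepsilon.$$

*The algorithm does not need $T$, $P$ or $B$. Round $t$ takes time polynomial in $n$, $t$ and $1/\varepsilon$.*

**The Work Function.** Set $W_0\equiv0$ for an unknown start, and $W_0(A)=|A\triangle X_0|$ for a known start. In round $t$, the algorithm records at most one arc $e_t$ and defines

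$$W_t(A)=\min\{W_{t-1}(X)+|X\triangle A|:\ X\text{ satisfies }e_t\}.\tag{2}$$

If it records no arc, then $W_t=W_{t-1}$. Thus $W_t(A)$ is the least number of moves needed to satisfy the recorded arcs in order and then reach $A$.

Every $W_t$ is 1-Lipschitz in Hamming distance. Together with (2), this gives $W_t\ge W_{t-1}$. We extend $W_t$ to sets containing the dummy element by ignoring that element, and define

$$\Phi_t=\mathbb E_S\,W_t(S),\qquad x_{ti}=\frac12+\frac12\,\mathbb E_S\bigl[W_{t-1}(S)-W_{t-1}(S+i)\ \big|\ 0\in S,\ i\notin S\bigr].\tag{3}$$

By the Lipschitz property, $x_{ti}$ is the mean of a $[0,1]$-valued random variable.

**Algorithm 1** (averaged work function). For $t=1,2,\dots$:

1. Form $\hat x_t$ by estimating each $x_{ti}$ from $\lceil4nt^4/\varepsilon^2\rceil$ independent samples.
2. Draw $\theta$ uniformly from $[0,1]$, play $X_t=H_\theta(\hat x_t)$, and receive $f_t$.
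3. Among the arcs valid for $f_t$, find an arc $(i,j)$ maximizing $\hat x_{ti}-\hat x_{tj}$. If it exists and this difference is positive, record it as $e_t$.

### 4.1 One Arc Accounts for the Loss

**Lemma 1.** *Let $f\colon2^{[n]}\to[0,1]$ be submodular, let $x\in[0,1]^n$, and let $\delta\in[0,1]$. If $x_i-x_j\le\delta$ for every valid arc $(i,j)$, then $\tilde f(x)-\min f\le\delta$.*

*Proof.* Let $M_\top$ be the smallest minimizer of $f$. If $x_i>\delta$, then $(i,\bot)$ is not valid, so some minimizer contains $i$. Let $M_i$ be the smallest such minimizer. For $\theta\in(\delta,1]$, the set

$$M(\theta)=M_\top\cup\bigcup_{i\in H_\theta(x)}M_i$$

is a minimizer containing $H_\theta(x)$.

Take $i\in H_\theta(x)+\top$ and $j\in M_i$. Either $j=i$ or $(i,j)$ is valid, so $x_j\ge\theta-\delta$. Hence

$$H_\theta(x)\subseteq M(\theta)\subseteq H_{\theta-\delta}(x).$$

It follows that $y=\int_\delta^1\chi(M(\theta))\,d\theta$ satisfies $x_j-\delta\le y_j\le x_j$ for all $j$. Therefore $x=y+\delta z$ for some $z\in[0,1]^n$. This writes $x$ as a convex combination that puts weight $1-\delta$ on minimizers. By convexity,

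$$\tilde f(x)\le(1-\delta)\min f+\delta\tilde f(z)\le\min f+\delta.\qquad\square$$

### 4.2 The Arc Raises the Potential

**Lemma 2.** *If $e_t=(i,j)$, then $\Phi_t-\Phi_{t-1}\ge2q\,(x_{ti}-x_{tj})$.*

*Proof.* Write $W=W_{t-1}$, $W'=W_t$ and $x=x_t$. Let $I_{kl}=\mathbf 1[k\in S,\ l\notin S]$. Exchanging $0$ and $k\in[n]$ preserves the law of $S$, so (3) gives three equal expressions:

$$\begin{aligned}2q\,(x_k-\tfrac12)&=\mathbb E\bigl[I_{0k}\,(W(S)-W(S+k))\bigr]\\&=\mathbb E\bigl[I_{k0}\,(W(S-k)-W(S))\bigr]\\&=\mathbb E\bigl[(\mathbf 1[0\in S]-\mathbf 1[k\in S])\,W(S)\bigr].\end{aligned}\tag{4}$$

Since $W'\ge W$, restricting $\mathbb E[W'(S)-W(S)]$ to any event gives a lower bound on $\Phi_t-\Phi_{t-1}$.

*Case $i,j\in[n]$.* Suppose $i\in S$ and $j\notin S$. Every set satisfying $(i,j)$ is at least as close to $S-i+j$ as to $S$. Thus $W'(S)\ge W'(S-i+j)\ge W(S-i+j)$. Exchanging $i$ and $j$ and using the third line of (4), we get

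$$\begin{aligned}\Phi_t-\Phi_{t-1}&\ge\mathbb E\bigl[I_{ij}\,(W(S-i+j)-W(S))\bigr]\\&=\mathbb E\bigl[(\mathbf 1[j\in S]-\mathbf 1[i\in S])\,W(S)\bigr]=2q(x_i-x_j).\end{aligned}$$

*Case $j=\bot$.* No satisfying set contains $i$. For $S\ni i$, we therefore have $W'(S)=W'(S-i)+1\ge W(S-i)+1$. The second line of (4) gives

$$\Phi_t-\Phi_{t-1}\ge\mathbb E\bigl[I_{i0}\,(1+W(S-i)-W(S))\bigr]=2q\,x_i.$$

*Case $i=\top$.* Every satisfying set contains $j$, so $W'(S)\ge W(S+j)+1$ for $S\not\ni j$. The first line of (4) gives

$$\Phi_t-\Phi_{t-1}\ge\mathbb E\bigl[I_{0j}\,(1+W(S+j)-W(S))\bigr]=2q(1-x_j).\qquad\square$$

*Proof of Theorem 1.* Lemmas 1 and 2 imply

$$\tilde f_t(\hat x_t)-\min f_t\le\frac{\Phi_t-\Phi_{t-1}}{2q}+2\|\hat x_t-x_t\|_\infty.$$

This also holds when no arc is recorded, by Lemma 1 with $\delta=0$. Each sample has variance at most $1/4$, so $\mathbb E\|\hat x_t-x_t\|_\infty\le\mathbb E\|\hat x_t-x_t\|_2\le\varepsilon/(4t^2)$. Summing over $t$ yields

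$$\mathbb E[R_T]\le\frac{\mathbb E[\Phi_T]-\Phi_0}{2q}+\varepsilon.\tag{5}$$

The comparator violates $e_t$ in at most $B$ rounds. Repair each violation by one move, and call the resulting sequence $\{Y_t\}$. Each repair adds at most one insertion and one deletion. Hence the new path-length $P'$ is at most $P+2B$, and

$$W_T(A)\le P'+|Y_T\triangle A|\qquad(A\subseteq[n]).\tag{6}$$

For part 1, include each element in $S$ independently with probability $1/2$. Then $2q=1/2$ and $\Phi_0=0$, while (6) gives $\Phi_T\le P'+n/2$. Substitute these in (5).

For part 2, take $S$ uniform among the sets of size $k=\lfloor(n+1)/2\rfloor$. Then $\Phi_T\le P'+n$ and

$$\frac1{2q}=\frac{n(n+1)}{2k(n+1-k)}\le2-\frac2{n+2}.$$

For part 3, include each element independently with probability $\rho$, so that $q=\rho(1-\rho)$. The expected distance from $S-0$ to a set $X$ is $\rho n+(1-2\rho)|X|$. If $\{Y_t\}$ makes $a'\le P^++B$ insertions and $b'\le P^-+B$ deletions, then (6) gives

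$$\Phi_T-\Phi_0\le a'+b'+(1-2\rho)(a'-b')=2(1-\rho)a'+2\rho b'.$$

Again (5) gives the claim. The running time is verified next. $\square$

### 4.3 Time Complexity

An arc is valid exactly when the minimum of $f_t$ over its violating sets exceeds $\min f_t$. Step 3 thus needs $O(n^2)$ submodular minimizations, each solvable in strongly polynomial time (Schrijver, 2000).

A value $W_t(A)$ is a minimum cut. Take layers $0,\dots,t+1$, each a copy of $[n]$, with source $\top$ and sink $\bot$. Join consecutive copies of each element by an undirected edge of capacity 1. Insert each recorded arc $e_s$ in layer $s$ with infinite capacity. Finally, fix the source side of the last layer to $A$ and, for a known start, that of layer 0 to $X_0$. Finite cuts correspond to sequences satisfying the recorded arcs, and their capacity is the number of moves.

## 5 LOWER BOUNDS

**Theorem 2.** *For every fixed $n\ge1$ and $X_0\subseteq[n]$,*

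$$2-\frac3{n+2}\le\liminf_{P\to\infty}\frac{V_n(P\mid X_0)}P\le\limsup_{P\to\infty}\frac{V_n(P)}P\le2-\frac2{n+2}.$$

*As $\min\{n,P\}\to\infty$, we have $V_n(P\mid X_0)=(2-o(1))P$ uniformly in $X_0$. If also $n=o(P)$, then $V_n(P)=(2+o(1))P$.*

**Theorem 3.** *Let $a,b\ge0$ be integers with $a+b\ge1$, $|X_0|\ge b$ and $n-|X_0|\ge a$. Then*

$$\mathbb E\,G(a,b)-1\le V_n(a,b\mid X_0)\le(\sqrt a+\sqrt b)^2.$$

*The ratio of the two bounds tends to 1 as $a+b\to\infty$. Furthermore, if $|X_0|$ and $n-|X_0|$ are both at least $P/2$, then*

$$2P-O(P^{1/3})\le V_n(P\mid X_0)\le2P.$$

**The Hard Instance.** Choose $m\ge1$ elements and label them $1,\dots,m$ so that $X_0\cap[m]=[r_0]$ for some $r_0$. For $0\le r\le m$, let

$$C_r=(X_0\setminus[m])\cup[r].$$

We say that a comparator playing $C_r$ is at *position* $r$. Adjacent positions are one move apart.

Let $g_0,\dots,g_m$ be the indicators of violating the arcs

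$$(\top,1),\ (1,2),\ \dots,\ (m-1,m),\ (m,\bot),$$

respectively. These arcs form a path from $\top$ to $\bot$, so every set violates at least one of them. The set $C_r$ violates only the arc with index $r$. Thus

$$\sum_{r=0}^mg_r(X)\ge1\quad\text{for all }X\subseteq[n],\qquad g_r(C_{r'})=\mathbf 1[r=r'].\tag{7}$$

Draw $r_1,r_2,\dots$ independently and uniformly from $\{0,\dots,m\}$. A comparator on the positions *survives $t$ rounds* if it avoids position $r_s$ in round $s$ for every $s\le t$.

**Lemma 3.** *Fix a budget $P$ or $(a,b)$, and let $V$ be the corresponding known-start minimax value. Let $\tau\ge1$ be a stopping time for $(r_t)$. Suppose that for every $t<\tau$, some comparator within the budget survives $t$ rounds. Then*

$$V\ge\frac{\mathbb E\,\tau}{m+1}-1.$$

*Proof.* Fix a horizon $T$ and a player. Set $f_t=g_{r_t}$ for $t<\tau$, and $f_t\equiv0$ afterwards. Every realization admits a comparator within the budget that has zero loss. This comparator is optimal.

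The pair $(X_t,\mathbf 1[\tau\ge t])$ is independent of $r_t$. By (7),

$$\mathbb E\sum_{t\le\min\{\tau,T\}}g_{r_t}(X_t)\ge\frac{\mathbb E\min\{\tau,T\}}{m+1}.$$

The player's regret is this sum without the term $t=\tau$, which is at most 1. Some realization of the losses attains at least the average regret. Letting $T\to\infty$ completes the proof. $\square$

### 5.1 A Fixed Number of Elements

*Proof of Theorem 2.* Define heights on $\{0,\dots,m\}$ by $h_0(r)=|r-r_0|$. In round $t$, raise the height at $r_t$ by 2 if all its neighbors are higher, and otherwise change nothing. Adjacent heights always differ by exactly 1.

We claim that, for all $t$ and $r$, some comparator survives $t$ rounds and can then reach position $r$ with at most $h_t(r)$ moves in total. This is clear for $t=0$. For the induction step there are two cases:

- If $r\ne r_t$, the comparator goes to $r$ for round $t$. The total cost is at most $h_{t-1}(r)=h_t(r)$.
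- If $r=r_t$, it spends round $t$ at a lowest neighbor $r'$ and then moves to $r$. The total cost is at most $h_{t-1}(r')+1$. This equals $h_t(r)$ whether or not the height was raised.

Now put a particle at site $k\in[m]$ whenever $h_t(k)<h_t(k-1)$. Raising an interior height $r$ moves a particle from $r$ to $r+1$. Raising height $0$ inserts a particle at site 1, and raising height $m$ removes the particle at site $m$. These are exactly the transitions of the exclusion process.

The height $h_t(m)$ increases by 2 whenever a particle leaves. Fact 1 and the ergodic theorem for finite Markov chains give, almost surely,

$$\frac{h_t(m)}t\longrightarrow\frac2{m+1}\cdot\frac{m+2}{4m+2}=\frac{m+2}{(m+1)(2m+1)}.$$

For $P\ge m$, let $\tau_P$ be the first $t$ with $h_t(m)>P$. By the claim, Lemma 3 applies to $\tau_P$. Also $\tau_P/P\to(m+1)(2m+1)/(m+2)$ almost surely. Fatou's lemma therefore yields

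$$V_n(P\mid X_0)\ge\left(2-\frac3{m+2}-o(1)\right)P\qquad(P\to\infty).\tag{8}$$

Taking $m=n$ proves the first inequality of the theorem. The other two follow from (1) and part 2 of Theorem 1.

For fixed $m$, the index $r_0$ has only $m+1$ possible values. Hence (8) is uniform over all $n\ge m$ and all $X_0$. Letting $m$ grow gives the lower bound $(2-o(1))P$ as $\min\{n,P\}\to\infty$. Theorem 1 supplies the matching bounds $V_n(P\mid X_0)\le2P$ and $V_n(P)\le2P+n$. $\square$

### 5.2 Separate Budgets for Insertions and Deletions

*Proof of Theorem 3.* The upper bound follows from part 3 of Theorem 1, because

$$\inf_{0<\rho<1}\left(\frac a\rho+\frac b{1-\rho}\right)=(\sqrt a+\sqrt b)^2.$$

For the lower bound, build the hard instance from $b$ elements of $X_0$ and $a$ elements outside it. Then $m=a+b$ and $r_0=b$. Associate each cell $(u,v)\in\{0,\dots,a\}\times\{0,\dots,b\}$ with position $b+u-v$. Define stopping times recursively by

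$$\sigma(u,v)=\max\{\tau(u-1,v),\ \tau(u,v-1)\},$$

$$\tau(u,v)=\min\{t>\sigma(u,v):\ r_t=b+u-v\},$$

where terms with a negative index are 0.

We show that some comparator survives $\tau(u,v)-1$ rounds using exactly $u$ insertions and $v$ deletions. For $(0,0)$, it stays at position $b$. For any other cell, follow the comparator of a predecessor attaining $\sigma=\sigma(u,v)$ through round $\sigma-1$. Round $\sigma$ penalizes that predecessor's position, so the adjacent position $b+u-v$ is safe. Move there for round $\sigma$ and stay through round $\tau(u,v)-1$. Thus Lemma 3 applies to $\tau(a,b)$.

To compute its mean, place the rounds at the arrivals of an independent Poisson process of rate $m+1$. Each position then has its own independent clock of rate 1. Fill cell $(u,v)$ at the arrival time of round $\tau(u,v)$.

Cells that are ready at the same time lie on distinct diagonals, so they use distinct clocks. The filled region therefore evolves as the corner growth process restricted to the rectangle. Consequently $\mathbb E\,\tau(a,b)=(m+1)\,\mathbb E\,G(a,b)$, and Lemma 3 gives the lower bound.

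Fact 2 and the monotonicity of $G$ show that the ratio of the bounds tends to 1 along any sequence on which $a/(a+b)$ converges. By compactness, it does so along every sequence with $a+b\to\infty$.

For the last statement, take $a=b=\lfloor P/2\rfloor$ and use the second part of Fact 2. The upper bound is part 3 of Theorem 1 with $\rho=1/2$. $\square$

### 5.3 Modular Losses and Deterministic Players

**Proposition 1.** *For modular losses, a known start and optimal comparators, the minimax regret is $(1-o(1))P$. A deterministic player achieves regret at most $P$.*

*Proof.* An element with a nonzero coefficient in $f_t$ is *forced*: all minimizers agree on its membership. The player gives each element the status to which it was last forced, using $X_0$ initially.

Positive regret in a round implies that some element is now forced to the opposite status. An optimal comparator must have moved that element since it was last forced, or since the start. No move is charged twice, so the regret is at most $P$.

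For the lower bound, apply (8) with $m=1$. Both losses in that instance are modular. $\square$

**Proposition 2.** *With an unknown start, for every deterministic player and every $T$, there are submodular losses and an optimal comparator with $R_T=T$ and $P\le2T/(n+1)$.*

*Proof.* Take $m=n$. By (7), in each round we can choose $r_t$ with $g_{r_t}(X_t)=1$. The player is deterministic, so this sequence can be fixed in advance. Some index $r$ is used at most $T/(n+1)$ times. The comparator occupies a fixed neighbor of $r$ in those rounds and position $r$ in all others. It has zero loss and makes at most two moves for each use of $r$. $\square$

## 6 CONCLUSION

Against time-varying optimal subsets, the tracking bound $\tilde O(\sqrt{T(n+P)})$ improves to $2P+n+1$ in polynomial time, and no smaller coefficient of $P$ works for all $n$. The upper and lower bounds agree because both rest on the same operation. The exchange $S\mapsto S-i+j$ in Lemma 2 is a particle jump of the exclusion process.

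Three questions remain open here. For fixed $n$, we locate the coefficient only within an interval of length $1/(n+2)$. We do not know whether the $P^{1/3}$ correction in Theorem 3 belongs to the minimax value or only to our instance. We also do not determine the leading constant of the $\sqrt{T(n+P)}$ rate for arbitrary comparators.
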